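\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Computational Limits of Space--Time Information Exchange:\\
A Sharp Worst-Case Threshold for Simulation-Based Decoding of Temporal Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

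\begin{document}
\maketitle

\begin{abstract}
A few sensors observed over time can carry almost the same information about a high-dimensional state as a full spatial array. This paper studies when that information can also be extracted efficiently. The history of a nonlinear system with $r$ state variables is assumed to separate every pair of states in a ball by between $\alpha$ and $1$ times the squared, noise-whitened distance of a linear reference array. The target lies in the concentric ball of half the radius. For decoders that access the system by simulating it, the worst-case cost has a sharp transition as $r\to\infty$. Write $\alpha=1-(\lambda/\ln r)^2$ and $\lambda_*=\pi y_*\approx3.7689$, where $y_*\tanh y_*=1$. If $\lambda<\lambda_*$, polynomially many simulations give a mean-square error within a constant factor of that of the array, at every normalized Gaussian noise level of at least $e^{-\sqrt r}$. If $\lambda>\lambda_*$, the worst-case number of simulations required is $\exp(r^{1-\lambda_*/\lambda+o(1)})$. The lower bound is unconditional and holds for non-chaotic systems with two point sensors, even without noise. For $\lambda>2\lambda_*$, assuming injective one-way functions secure against circuits, there are also fully specified systems and non-Gaussian priors for which no polynomial-size decoder, however trained, does asymptotically better than ignoring the measurements. Asymptotically exact information equivalence therefore does not make a history and an array interchangeable for efficient estimators.
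\end{abstract}

\section{Introduction}
\label{sec:intro}

Experiments on fluids, plasmas, and structures usually record a few signals for a long time, while the quantity of interest is a field with very many degrees of freedom. The dynamics carry information from unmeasured regions to the sensors, so a temporal record may stand in for a dense spatial array. Shallow recurrent decoders (SHRED) exploit this by learning the map from histories to states, typically from simulated trajectories \cite{SHRED}.

Reza and Faraji \cite{RF} made the substitution quantitative. They ask that the history retain a fraction $\alpha$ of the information of a reference array in every state direction. For nonlinear systems they combine injectivity of the delay map with a uniform comparison of Fisher information. Their framework separates two causes of poor reconstruction: the measurements may lack the information, or the estimator may fail to extract it. It leaves open whether the second failure can always be repaired by a better estimator. A full array can be read directly, whereas a nonlinear history must be inverted, and the exchange is useful only if this inversion is affordable.

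Several established theories bear on this problem. Delay-embedding theorems give injectivity \cite{Takens}, and their stable versions give two-sided distance bounds \cite{Eftekhari}. In inverse problems, such stability yields local convergence of iterative methods \cite{deHoop}. It also yields global reconstruction after a search through a net of initial guesses \cite{AS}, whose size is exponential in the dimension. General methods for approximately convex optimization avoid this search, but tolerate only deviations that are polynomially small in the dimension \cite{RL}. On the negative side, there are obstructions for particular algorithms, including Markov chain samplers \cite{BMNW} and gradient methods \cite{Soltanalian}, and cryptographic obstructions to posterior sampling \cite{Gupta}. These results do not answer the following question:

\emph{How close must the information in a temporal history be to that of a spatial array to guarantee efficient reconstruction of the state, and what does reconstruction cost when it is not that close?}

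For decoders based on simulation, the answer is governed by
\[
\lambda=\sqrt{1-\alpha}\,\ln r,
\]
where $r$ is the state dimension and the history supplies between $\alpha$ and $1$ times the information of the array about every pair of states. The reason is geometric. The delay map sends a line to an almost straight curve, but the chords of this curve can rotate slowly as their length changes. The largest sustained rate is $\sqrt{1-\alpha}/y_*$ per unit of logarithmic length, where
\begin{equation}
y_*\tanh y_*=1,\qquad y_*\approx1.19968.
\label{eq:ystar}
\end{equation}
A random trial perturbation has a relative component of about $r^{-1/2}$ along the unknown error. Simulations therefore see chords that are shorter by this factor than the chord seen in the data. The two kinds of chord can become perpendicular when $\lambda$ reaches
\[
\lambda_*:=\pi y_*\approx3.7689.
\]

The paper has three main results. \textbf{(i)} For $\lambda<\lambda_*$, a polynomial number of simulations reconstructs the state to the accuracy of the array, up to an explicit constant factor, provided the normalized noise level is at least $e^{-\sqrt r}$. No accurate initial guess or differentiability is needed (Theorem~\ref{thm:upper}). \textbf{(ii)} For $\lambda>\lambda_*$, matching upper and lower bounds show that the worst-case number of simulations is $\exp(r^{1-\lambda_*/\lambda+o(1)})$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exponent}). \textbf{(iii)} For $\lambda>2\lambda_*$, if injective one-way functions exist, there are systems and priors on which every polynomial-size decoder fails, even with full knowledge of both and unlimited training (Theorem~\ref{thm:explicit}).

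The geometric ingredients have classical origins. John \cite{John} related near-isometries to bounded mean oscillation and logarithmic spirals. A logarithmic dependence on dimension appears in the theory of almost linear maps \cite{ELP,KP} and in the approximation of near-isometries by isometries \cite{Matouskova,Kalton}. The coordinatewise spiral used below is modeled on the examples of Kalton and Peck \cite{KP} and Matou\v{s}kov\'a \cite{Matouskova}. To the author's knowledge, the computational threshold, its constant, the exponent above it, and the explicit hard near-isometries are new.

\section{Conceptual and computational background}
\label{sec:background}

This section fixes the two sensing designs, the comparison between them, and the cost of a decoder. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $B_R$ is the closed ball of radius $R$ about the origin.

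\paragraph{State, history, and reference array.}
Let $F:\R^r\to\R^r$ be the dynamics and $h:\R^r\to\R^m$ the sensor map. The delay map of length $L$ is
\[
\Phi(x)=\bigl(h(x),h(Fx),\ldots,h(F^{L-1}x)\bigr)\in\R^{mL}.
\]
The target is the initial state $x\in B_1$. The temporal and spatial designs observe
\begin{equation}
Y_{\mathcal T}\sim\mathcal N\bigl(\Phi(x),\sigma^2I_{mL}\bigr),
\qquad
Y_{\mathcal S}\sim\mathcal N(x,\sigma^2I_r).
\label{eq:model}
\end{equation}
Any linear Gaussian array of full column rank has a sufficient statistic of the second form after a linear change of state coordinates. The balls are taken in those coordinates. Reading the array directly gives mean-square error $\sigma^2r$, which is the benchmark below.

\paragraph{Uniform exchange.}
The Kullback--Leibler divergence between the observations of two states is their squared measurement distance divided by $2\sigma^2$. The following condition compares these divergences for all pairs of states.

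\begin{definition}[Two-sided exchange]
\label{def:exchange}
For $0<\lambda<\ln r$, the history satisfies \emph{exchange with parameter $\lambda$} if
\begin{equation}
\alpha|x-x'|^2\le|\Phi(x)-\Phi(x')|^2\le|x-x'|^2
\quad(x,x'\in B_2),
\qquad
\alpha=1-\Bigl(\frac{\lambda}{\ln r}\Bigr)^2.
\label{eq:exchange}
\end{equation}
\end{definition}

For a differentiable delay map, this implies both nonlinear criteria of \cite{RF}: the map is injective, and the Fisher-information matrices satisfy $\alpha\mathfrak g_{\mathcal S}\preceq\mathfrak g_{\mathcal T}(x)\preceq\mathfrak g_{\mathcal S}$ on $B_2$. For every fixed $\lambda$, the fraction $\alpha$ tends to one as $r\to\infty$. The lower bounds below hold at every temporal noise level, so they also cover histories that exceed the information of the array by an arbitrary factor.

\paragraph{Decoders and their cost.}
A \emph{simulation} is one evaluation of $\Phi$ at a state chosen by the decoder. A \emph{simulation-based decoder} receives $Y_{\mathcal T}$ and $\sigma$, runs adaptively chosen simulations within a fixed budget, and returns an estimate $\widehat x$. It may be randomized. This class includes ensemble methods and networks trained on trajectories that the decoder generates. Real arithmetic and Gaussian sampling have unit cost. The lower bound of Section~\ref{sec:lower} also permits derivative evaluations and unlimited arithmetic. Section~\ref{sec:explicit} treats decoders that may depend arbitrarily on the system.

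\paragraph{Chords and mean oscillation.}
For a vector-valued function $g$ and a bounded interval $I$, let $g_I$ be its mean over $I$, and let $\Var_I(g)$ be the mean of $|g-g_I|^2$. Call a curve $\Gamma$ \emph{$\beta$-straight} if
\[
(1-\beta^2)|s-s'|^2\le|\Gamma(s)-\Gamma(s')|^2\le|s-s'|^2.
\]
The mean $(\Gamma')_I$ is the chord over $I$ divided by $|I|$, and $|\Gamma'|\le1$ almost everywhere. Hence, using Cauchy--Schwarz for the second inequality,
\begin{equation}
\Var_I(\Gamma')\le\beta^2,
\qquad
|(\Gamma')_I-(\Gamma')_{I'}|\le\beta\sqrt{|I'|/|I|}\quad(I\subset I').
\label{eq:bmo}
\end{equation}
Under Eq.~\ref{eq:exchange}, $\Phi$ maps every unit-speed segment in $B_2$ to a $\beta$-straight curve with $\beta=\lambda/\ln r$. Table~\ref{tab:notation} collects the main symbols.

\begin{table}[t]
\centering
\caption{Principal quantities.}
\label{tab:notation}
\begin{tabularx}{\linewidth}{@{}lX@{}}
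\toprule
Symbol & Meaning\\
\midrule
$r,\ m,\ L$ & State dimension, number of temporal sensors, history length\\
$\alpha$ & Guaranteed fraction of the reference information\\
$\beta,\ \lambda$ & $\beta=\sqrt{1-\alpha}$ and $\lambda=\beta\ln r$\\
$y_*,\ \lambda_*$ & Positive root of $y\tanh y=1$, and the threshold $\pi y_*$\\
$\gamma$ & Exponent in a simulation budget of the form $\exp(r^{\gamma})$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Geometric foundations for nearly exact exchange}
\label{sec:geometry}

Both sides of the threshold come from one extremal problem: how fast can the chords of a $\beta$-straight curve turn as their length varies? Its solution starts from an elementary calculation.

\begin{proposition}[Mean oscillation of the logarithm]
\label{prop:log}
For every bounded interval $I$, $\Var_I(\ln|s|)\le y_*^2$. Equality holds for $I_*=[-q,p]$, where $p+q=1$ and $p/q=e^{2y_*}$.
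\end{proposition}

\begin{proof}
The variance is unchanged by dilation and reflection of $I$. If $s$ is uniform on $[0,1]$, then $-\ln s$ is a standard exponential variable and has variance one. On $[e^{-2y},1]$ it is a truncated exponential, with variance $1-y^2/\sinh^2y\le1$.

On $[-q,p]$, with $p+q=1$ and $p/q=e^{2y}$, conditioning on the sign of $s$ gives the variance
\[
1+pq\ln^2(p/q)=1+\frac{y^2}{\cosh^2y}.
\]
This is largest when $y\tanh y=1$. At that point $\cosh^{-2}y=1-y^{-2}$, so the value is $y_*^2$.
\end{proof}

\begin{proposition}[Maximal turning rate]
\label{prop:turn}
There are absolute constants $C,\beta_0>0$ with the following property. Let $\Gamma$ be a $\beta$-straight curve on $[-s_1,s_1]$ in any Euclidean space, with $0<\beta\le\beta_0$. Put
\[
D(s)=\frac{\Gamma(s)-\Gamma(-s)}{2s}.
\]
If $0<s_0\le s_1$ and $T=\ln(s_1/s_0)$ satisfies $\beta T\le2$, then
\begin{equation}
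\angle\bigl(D(s_0),D(s_1)\bigr)\le\frac{\beta T}{y_*}+C\sqrt\beta.
\label{eq:turn}
\end{equation}
\end{proposition}

\begin{proof}
Let $\psi$ equal $\ln|v|$ minus its mean on $I_*$, and let it vanish outside $I_*$. Since $|I_*|=1$,
\[
\int\psi=0,\qquad \int\psi^2=\int\psi(v)\ln|v|\,dv=y_*^2.
\]
Set $k(v)=(\psi(v)+\psi(-v))/2$. Applying Cauchy--Schwarz and Eq.~\ref{eq:bmo} on $sI_*$ and $-sI_*$ gives
\begin{equation}
\Bigl|\int\Gamma'(sv)k(v)\,dv\Bigr|\le\beta y_*
\qquad(0<s\le s_1).
\label{eq:atom}
\end{equation}

Define $K(v)=-v^{-1}\int_0^vk$. Because $k$ is even, has integral zero, and is supported in $[-1,1]$, the function $K$ is also supported in $[-1,1]$. It has only a logarithmic singularity and so belongs to $L^2$. Moreover, $(vK)'=-k$, and Fubini's theorem gives $\int K=\int k(v)\ln|v|\,dv=y_*^2$. The weighted mean
\[
A(s)=\int\Gamma'(sv)K(v)\,dv
\]
therefore satisfies $|A(s)-y_*^2D(s)|\le\sqrt2\,\|K\|_{L^2}\beta$, by Eq.~\ref{eq:bmo} on $[-s,s]$.

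The identity $\partial_s[s^{-1}K(w/s)]=s^{-2}k(w/s)$ shows that, for $0<s'\le s''\le s_1$,
\[
A(s'')-A(s')=\int_{s'}^{s''}\Bigl(\int\Gamma'(sv)k(v)\,dv\Bigr)\frac{ds}{s}.
\]
Together with Eq.~\ref{eq:atom}, this yields
\begin{equation}
|D(s'')-D(s')|\le\frac{\beta}{y_*}\ln\frac{s''}{s'}+C_1\beta
\label{eq:drift}
\end{equation}
for an absolute constant $C_1$.

Divide $[s_0,s_1]$ into $n=\lceil\beta^{-1/2}\rceil$ pieces of equal logarithmic length. Across each piece, $D$ changes by at most $d=\beta T/(ny_*)+C_1\beta=O(\sqrt\beta)$. All values of $D$ have norm at least $\sqrt{1-\beta^2}$, so the angle across a piece is at most
\[
2\arcsin\frac{d}{2\sqrt{1-\beta^2}}=d\,(1+O(\beta)).
\]
Adding the $n$ angles proves Eq.~\ref{eq:turn}.
\end{proof}

A logarithmic spiral with a straight central piece attains this rate asymptotically.

\begin{proposition}[Extremal spiral]
\label{prop:spiral}
Let $t=e^{-T}$ with $T\ge5$. There are a number $a=(\pi/2+O(1/T))/T$ and an odd $C^1$ curve $\xi=(\xi_1,\xi_2):\R\to\R^2$ such that
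\begin{equation}
\xi\text{ is $(ay_*)$-straight},\qquad
\xi(s)=(s,0)\ \text{ for }|s|\le t,\qquad
\xi_1(1)=0.
\label{eq:spiral}
\end{equation}
Given $t$, the curve can be evaluated on $[-2,2]$ to $b$ bits in time polynomial in $b$ and $T$.
\end{proposition}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, put $\ell(s)=\max\{0,\ln(|s|/t)\}$, and define
\[
\xi(s)=\int_0^se^{ia\ell(v)}\,dv.
\]
The derivative has modulus one and is an $a$-Lipschitz function of $\ln|s|$. A variance is half the mean squared difference of two independent samples, so Proposition~\ref{prop:log} gives
\[
1\ge|(\xi')_I|^2=1-\Var_I(\xi')\ge1-a^2y_*^2.
\]
This proves the first property, and the second is immediate.

Since $|\ell(s)-T|\le|\ln s|$ on $(0,1]$, one has $|\xi_1(1)-\cos(aT)|\le a$. Thus $\xi_1(1)$ changes sign as $aT$ goes from $\pi/3$ to $2\pi/3$. Choose $a$ at a zero. Then $aT=\pi/2+O(1/T)$.

For $s\ge t$, the curve has the closed form $\xi(s)=t+[s(s/t)^{ia}-t]/(1+ia)$. On the stated range of $a$,
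\[
\partial_a\xi_1(1)=-\int_0^1\ell(s)\sin(a\ell(s))\,ds\le-1,
\]
because the integrand is nonnegative and exceeds $2$ for $s\ge1/2$. Bisection therefore computes $a$ to any required precision in polynomial time.
\end{proof}

\section{General decoding theorem}
\label{sec:upper}

Proposition~\ref{prop:turn} limits the angle between the observed residual and the short chords that simulation can reveal. When this angle is acute, the residual can be turned into a correction of the state estimate. A larger budget reaches longer chords and reduces the angle.

\begin{theorem}[Decoding at the accuracy of the array]
\label{thm:upper}
Fix $\lambda>0$, $\gamma\in[0,1)$, and $\varepsilon>0$, and suppose that
\[
\vartheta:=\frac{\pi}{2}\,\frac{(1-\gamma)\lambda}{\lambda_*}<\frac\pi2.
\]
For all sufficiently large $r$, all $m$ and $L$, and every $\sigma\ge e^{-\sqrt r}$, there is a decoder using at most $r^6\exp(2r^\gamma)$ simulations such that
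\begin{equation}
\E|\widehat x-x|^2\le\Bigl(\frac1{\cos^2\vartheta}+\varepsilon\Bigr)\sigma^2r
\label{eq:risk}
\end{equation}
for every system satisfying exchange with parameter $\lambda$ and every $x\in B_1$. The decoder performs $O(mL+r)$ further arithmetic operations per simulation. In particular, its cost is polynomial when $\lambda<\lambda_*$ and $\gamma=0$.
\end{theorem}

\begin{proof}
Put $\kappa=\cos\vartheta$, fix $0<\eta<\kappa/30$, and set
\[
\beta=\frac{\lambda}{\ln r},\qquad
t=r^{(\gamma-1)/2},\qquad
\omega=1-\eta\kappa+27\eta^2<1.
\]
Constants $c>0$ and terms $o(1)$ depend only on $\lambda,\gamma,\eta$.

\emph{Step 1: one round of the decoder.}
A round starts from an estimate $z\in B_1$ and a radius $0<R\le1$. It uses two fresh independent observations
\begin{equation}
Y'=\Phi(x)+\tau\zeta',\qquad
Y''=\Phi(x)+\tau\eta^{-1/2}\zeta'',\qquad
\tau^2=\frac{\kappa R^2}{\eta r},
\label{eq:copies}
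\end{equation}
where $\zeta',\zeta''$ are standard Gaussian vectors. Step~5 produces them from the single available history. With $\delta=\eta R$, the round proceeds as follows.
\begin{enumerate}[label=(\alph*)]
\item Draw $n=\lceil r^2\exp(2r^\gamma)\rceil$ independent probes $v\sim\mathcal N(z,\delta^2I_r/(4r))$. Replace any probe with $|v-z|>2\delta$ by $z$.
\item For each probe, draw $r^3$ independent uniform unit vectors $V_i$ and form
\[
\widehat J(v)=\frac1{r^3}\sum_{i=1}^{r^3}\frac r\delta
\bigl(\Phi(v+\delta V_i)-\Phi(v)\bigr)V_i^{\T}.
\]
Its candidate $z_v$ is the projection of $z+\eta\widehat J(v)^{\T}(Y'-\Phi(z))$ onto $B_1$.
\item Return a candidate $z_+$ that minimizes $|Y''-\Phi(z_v)|$.
\end{enumerate}
Steps 2--4 show that
\begin{equation}
|x-z|\le R
\quad\Longrightarrow\quad
\Pr\{|x-z_+|^2>\omega R^2\}\le e^{-cr}.
\label{eq:round}
\end{equation}

Let $W$ be uniform in $B_1$, and let $J(v)$ be the derivative of $v\mapsto\E\Phi(v+\delta W)$. By the divergence theorem, this derivative exists, is continuous, and equals $\E\widehat J(v)$. This is the standard spherical smoothing formula \cite{FKM}. Since $\Phi$ is $1$-Lipschitz, $\|J(v)\|\le1$.

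\emph{Step 2: some probe gives a descent direction.}
Write $d=x-z$, $\rho=|d|\le R$, and $e=\Phi(x)-\Phi(z)$. Call a probe useful if
\begin{equation}
\ip{J(v)d}{e}\ge\kappa\rho^2-6\eta R^2.
\label{eq:useful}
\end{equation}
The left side is at least $-\rho^2$, so every probe is useful when $\rho\le4\eta R$.

Suppose that $\rho>4\eta R$. Put $u=d/\rho$, $s_0=t\delta$, and $s_1=\rho/4$. For $|w'|\le2\delta$, the points $z+w'+su$ with $-\rho/4\le s\le\rho$ lie in $B_2$. The curve $\Gamma(s)=\Phi(z+w'+su)$ is therefore $\beta$-straight on this interval. Also $s_0\le s_1$ and
\[
\frac{\beta}{y_*}\ln\frac{s_1}{s_0}
\le\frac{\lambda}{y_*\ln r}\Bigl(\frac{1-\gamma}{2}\ln r+\ln\frac1\eta\Bigr)
=\vartheta+o(1).
\]
Since $y_*\pi/2<2$, Proposition~\ref{prop:turn} applies and gives $\ip{D(s_0)}{D(s_1)}\ge\kappa-o(1)$.

Comparing both $[-s_1,s_1]$ and $[0,\rho]$ with $[-\rho/4,\rho]$ in Eq.~\ref{eq:bmo} gives $|D(s_1)-(\Gamma')_{[0,\rho]}|\le3\beta$. The Lipschitz bound gives $|(\Gamma')_{[0,\rho]}-e/\rho|\le4\delta/\rho$. Hence, for large $r$,
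\begin{equation}
\rho\ip{D(s_0)}{e}\ge\kappa\rho^2-5\eta R^2.
\label{eq:chord}
\end{equation}

Now fix $w\perp u$ with $|w|\le\delta$, and average Eq.~\ref{eq:chord} over $w'=w+\delta W$. This yields
\[
\frac1{2s_0}\int_{-s_0}^{s_0}\ip{J(z+w+su)d}{e}\,ds\ge\kappa\rho^2-5\eta R^2.
\]
The integrand exceeds the right side of Eq.~\ref{eq:useful} by at most $2R^2$ everywhere, and by at least $\eta R^2$ on average. Thus $z+w+su$ is useful for a set of $s\in[-s_0,s_0]$ of length at least $\eta s_0$. None of these points is replaced in (a).

For a Gaussian probe $z+w+su$, the components $w$ and $s$ are independent. Markov's inequality gives $\Pr\{|w|\le\delta\}\ge3/4$. The density of $s$ on $[-s_0,s_0]$ is at least $\delta^{-1}\sqrt{2r/\pi}\,\exp(-2r^\gamma)$. Since $t\sqrt r\ge1$, a probe is useful with probability at least $(\eta/2)\exp(-2r^\gamma)$. A useful probe therefore exists except with probability $\exp(-\eta r^2/2)$.

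\emph{Step 3: a useful probe gives a good candidate.}
Let $v_*$ be the first useful probe. This choice is made only in the analysis and is independent of the $V_i$, $Y'$, and $Y''$. The matrix $\widehat J=\widehat J(v_*)$ is an average of $r^3$ independent matrices of Frobenius norm at most $r$. Its expected Frobenius error is at most $r^{-1/2}$, and changing one sample changes this error by at most $2r^{-2}$. The bounded-differences inequality gives $\|\widehat J-J(v_*)\|\le\eta$, except with probability $\exp(-\eta^2r/8)$.

On this event, $g=\widehat J^{\T}e$ satisfies $\ip gd\ge\kappa\rho^2-7\eta R^2$ and $|g|\le2R$. Therefore
\[
|d-\eta g|^2\le(1-2\eta\kappa+18\eta^2)R^2.
\]
The noise in the update is $\nu=\eta\tau\widehat J^{\T}\zeta'$. Conditionally on $\widehat J$, it is a centered Gaussian vector in $\R^r$ with covariance at most $(1+\eta)^2\eta\kappa R^2I_r/r$. Chi-square and Gaussian tail bounds give
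\[
|\nu|^2\le(1+3\eta)\eta\kappa R^2,
\qquad
2|\ip{d-\eta g}{\nu}|\le\eta^2R^2,
\]
except with probability $e^{-cr}$. Projection onto $B_1$ does not increase the distance to $x$, so
\begin{equation}
|x-z_{v_*}|^2\le(1-\eta\kappa+22\eta^2)R^2.
\label{eq:candidate}
\end{equation}

\emph{Step 4: selection loses almost nothing.}
The candidates are independent of $\zeta''$. Except with probability $n\exp(-\eta^6r/2)\le e^{-cr}$, all of them satisfy
\[
\ip{\zeta''}{\Phi(z_v)-\Phi(z_{v_*})}\le\eta^3\sqrt r\,|\Phi(z_v)-\Phi(z_{v_*})|.
\]
Put $a_+=|\Phi(z_+)-\Phi(x)|$ and $a_*=|\Phi(z_{v_*})-\Phi(x)|$. The choice of $z_+$ and the triangle inequality give
\[
a_+^2-a_*^2\le2\tau\eta^{-1/2}\eta^3\sqrt r\,(a_++a_*)\le2\eta^2R(a_++a_*).
\]
Hence $a_+\le a_*+2\eta^2R$. By Eqs.~\ref{eq:exchange} and~\ref{eq:candidate},
\[
|x-z_+|^2\le\alpha^{-1}(1-\eta\kappa+26\eta^2+4\eta^4)R^2\le\omega R^2
\]
for large $r$, because $\alpha\to1$. This proves Eq.~\ref{eq:round}.

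\emph{Step 5: dividing one history among the rounds.}
Suppose that variances $\sigma_1^2,\ldots,\sigma_p^2$ satisfy $\sum_j\sigma_j^{-2}\le\sigma^{-2}$. By Cauchy--Schwarz, the matrix $\Sigma=\operatorname{diag}(\sigma_j^2)-\sigma^2\mathbf 1\mathbf 1^{\T}$ is positive semidefinite. Add an independent centered Gaussian vector with covariance $\Sigma\otimes I_{mL}$ to $(Y_{\mathcal T},\ldots,Y_{\mathcal T})$. The result consists of independent observations of $\Phi(x)$ with the prescribed variances.

Define
\[
H=\frac{(1+\eta)\sigma^2r}{\kappa(\kappa-27\eta)}.
\]
If $H>1$, return zero, whose squared error is less than $H$. Otherwise let $K$ be the largest integer with $\omega^K\ge H$. Starting from $z=0$, run $K$ rounds with $R^2=1,\omega,\ldots,\omega^{K-1}$. The inverse variances required by Eq.~\ref{eq:copies} sum to
\[
\sum_{j=0}^{K-1}\frac{(1+\eta)\eta r}{\kappa\omega^j}
\le\frac{(1+\eta)\eta r}{\kappa(1-\omega)\omega^K}
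=\frac{H}{\sigma^2\omega^K}\le\sigma^{-2},
\]
so all the observations can be produced.

The assumption on $\sigma$ gives $K=O(\sqrt r)$. By Eq.~\ref{eq:round},
\[
\E|\widehat x-x|^2\le H/\omega+4Ke^{-cr}=H/\omega+o(\sigma^2r).
\]
A sufficiently small $\eta$ now gives Eq.~\ref{eq:risk}. The number of simulations is $O(Knr^3)$, which is at most $r^6\exp(2r^\gamma)$ for large $r$. The product with $\widehat J^{\T}$ can be accumulated one sample at a time, which gives the arithmetic bound.
\end{proof}

The factor $\cos^2\vartheta$ is a substitution factor that can be realized within the stated budget. It approaches one as $\lambda\to0$. The error bound does not grow with the length of the history, since each candidate uses only an $r$-dimensional image of the noise.

\section{Application to cyclic advection: a matching lower bound}
\label{sec:lower}

Cyclic advection is the simplest example of exact exchange in \cite{RF}. The hard systems below consist of this advection together with two measured variables that it drives nonlinearly.

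\subsection{Realization by two point sensors}

Let $N=r-2$, index $\R^N$ by $\mathbb Z_N$, and let $(Sv)_j=v_{j+1}$. Write the state as $x=(p,v)\in\R^2\times\R^N$.

\begin{proposition}[Equivariant maps as histories]
\label{prop:realize}
Let $\Psi=(\Psi^1,\Psi^2):\R^N\to\R^N\times\R^N$ be $C^1$, with $\Psi(0)=0$ and $\Psi^i(Sv)=S\Psi^i(v)$. Suppose that $\Psi$ satisfies the inequalities in Eq.~\ref{eq:exchange} on $B_2$. Then the system
\begin{equation}
F(p,v)=\bigl(\Psi^1(v)_0,\ \Psi^2(v)_0,\ Sv\bigr),\qquad h(p,v)=p,\qquad L=r-1
\label{eq:system}
\end{equation}
satisfies exchange with parameter $\lambda$. Its history is a fixed permutation of $(p,\Psi(v))$. The set $\mathcal M=\{|p|\le2,\ |v|\le2\}$ is forward invariant, and every iterate of $F$ is $\sqrt2$-Lipschitz on it. Least squares over $B_1$ has mean-square error at most $8\sigma^2r/\alpha$.
\end{proposition}

\begin{proof}
The reading at time zero is $p$. For $0\le j<N$, the reading at time $j+1$ has entries $\Psi^i(S^jv)_0=\Psi^i(v)_j$. This identifies the history and gives Eq.~\ref{eq:exchange}. The statements about $\mathcal M$ hold because $S$ is orthogonal and $\Psi$ is $1$-Lipschitz on $B_2$ with $\Psi(0)=0$. Finally, a least-squares solution satisfies $|\Phi(\widehat x)-\Phi(x)|\le2|Y_{\mathcal T}-\Phi(x)|$, and the history has fewer than $2r$ entries.
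\end{proof}

These systems have no sensitive dependence on initial conditions, and their histories determine the state to the accuracy of the array up to a constant factor. The obstruction established next is therefore computational.

\subsection{The exact exponent}

The proof hides the spiral of Proposition~\ref{prop:spiral} by a random rotation, a standard device in oracle complexity; see \cite{NY} for the origins of this theory.

\begin{theorem}[Simulation lower bound]
\label{thm:lower}
Fix $\lambda$ and $\gamma\in(0,1)$ with $(1-\gamma)\lambda>\lambda_*$. For every sufficiently large $r$, there is a family of $C^1$ systems of the form in Eq.~\ref{eq:system}, each satisfying exchange with parameter $\lambda$, with the following property. Let $\sigma\ge0$, and let a randomized decoder evaluate $F$ and its derivative at no more than $\exp(r^\gamma)$ adaptively chosen points of $\R^r$. Then, for some system in the family and some state with $|x|=1$,
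\[
\E|\widehat x-x|^2\ge1-o(1).
\]
The term $o(1)$ depends only on $r,\lambda,\gamma$. The estimate $\widehat x=0$ has squared error one.
\end{theorem}

\begin{proof}
Choose $\gamma'\in(\gamma,1)$ with $(1-\gamma')\lambda>\lambda_*$. Let $\xi$ be the spiral for $t=r^{(\gamma'-1)/2}$. For large $r$,
\[
ay_*=\frac{\lambda_*+o(1)}{(1-\gamma')\ln r}<\frac{\lambda}{\ln r}.
\]
Fix a smooth cutoff $\chi$ equal to one on $[0,2]$ and zero on $[5/2,\infty)$. For an orthogonal circulant matrix $Q$, define
\[
\Psi_Q(v)=(v,0)+\chi(|v|)\bigl(Q^{\T}\xi_1(Qv)-v,\ \xi_2(Qv)\bigr),
\]
where $\xi_1,\xi_2$ act coordinatewise. Both components commute with $S$. On $B_2$,
\[
|\Psi_Q(v)-\Psi_Q(v')|^2=\sum_j\bigl|\xi((Qv)_j)-\xi((Qv')_j)\bigr|^2,
\]
so Proposition~\ref{prop:realize} applies. Call the resulting dynamics $F_Q$, and let $F_{\mathrm{lin}}$ be the dynamics obtained from $\Psi(v)=(v,0)$. The two agree in a neighborhood of $(p,v)$ whenever $|v|>3$ or $\max_j|(Qv)_j|<t$.

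Choose $Q$ at random through its Fourier multipliers. Each conjugate pair receives an independent uniform phase, and each self-conjugate frequency receives an independent uniform sign. For fixed $v$, the entry $(Qv)_j$ is a sum of independent centered terms. By Parseval's identity, the squares of their bounds sum to at most $2|v|^2/N$. Hoeffding's inequality gives
\begin{equation}
\Pr\Bigl\{\max_j|(Qv)_j|\ge t\Bigr\}\le2N\exp(-Nt^2/36)
\qquad(|v|\le3).
\label{eq:hide}
\end{equation}

Take the target $x_Q=(0,Q^{\T}e_0)$, where $e_0$ is the coordinate vector of index zero. Since $\xi_1(1)=0$,
\[
\Psi_Q(Q^{\T}e_0)=\bigl(0,\ \xi_2(1)e_0\bigr).
\]
The history of $x_Q$ therefore does not depend on $Q$.

Run the decoder on this history, answering its queries with $F_{\mathrm{lin}}$. Its queries and output are then independent of $Q$. Apply Eq.~\ref{eq:hide} to each query with $|v|\le3$, and to the last $N$ coordinates of the normalized output. Except with probability
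\[
2N\bigl(e^{r^\gamma}+1\bigr)\exp(-Nt^2/36)=o(1),
\]
every answer is also correct for $F_Q$, and $|\ip{\widehat x}{x_Q}|\le t|\widehat x|$. On this event, induction over the queries shows that the run with $F_Q$ is identical. Its error satisfies
\[
|\widehat x-x_Q|^2\ge|\widehat x|^2-2t|\widehat x|+1\ge1-t^2.
\]
The mean-square error averaged over $Q$ is thus at least $1-o(1)$, and the same bound holds for some $Q$.
\end{proof}

\begin{corollary}[Worst-case cost of exchange]
\label{cor:exponent}
Let $\sigma=1/r$, so that the array has mean-square error $1/r$. Let $\mathsf N(r,\lambda)$ be the least simulation budget with which a decoder attains mean-square error at most $1/2$ for every $x\in B_1$ and every system satisfying exchange with parameter $\lambda$. For fixed $\lambda$, as $r\to\infty$,
\[
\mathsf N(r,\lambda)=O(r^6)\quad\text{if }\lambda<\lambda_*,
\qquad
\mathsf N(r,\lambda)=\exp\bigl(r^{\,1-\lambda_*/\lambda+o(1)}\bigr)\quad\text{if }\lambda>\lambda_*.
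\]
\end{corollary}

\begin{proof}
For the upper bounds, use Theorem~\ref{thm:upper} with $\gamma=0$, or with any $\gamma\in(1-\lambda_*/\lambda,1)$. For the lower bound, use Theorem~\ref{thm:lower} with any $\gamma\in(0,1-\lambda_*/\lambda)$. A simulation of Eq.~\ref{eq:system} takes fewer than $r$ evaluations of $F$, and this factor does not affect the exponent.
\end{proof}

Any fixed $\alpha<1$ eventually lies below $1-(\lambda/\ln r)^2$ for every fixed $\lambda$. Retaining a fixed fraction of the array's information, even $99\%$, is therefore compatible with a decoding cost of $\exp(r^{1-o(1)})$ simulations.

\section{Fully specified dynamics and trained decoders}
\label{sec:explicit}

Theorem~\ref{thm:lower} uses the fact that the decoder cannot inspect $Q$. A trained network may instead have weights that depend on the equations and on the prior in an arbitrary way. A lower bound for such decoders requires a complexity assumption, because least squares on a grid would have polynomial-size circuits if every problem in NP did.

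\begin{assumption}[Injective one-way functions]
\label{ass:owf}
There are injective maps $f_n:\{0,1\}^n\to\{0,1\}^{n'}$, computed by circuits of size polynomial in $n$, such that every polynomial-size circuit family recovers a uniform $w$ from $f_n(w)$ with probability tending to zero.
\end{assumption}

Modular exponentiation is a standard candidate. The construction places one spiral along each word of an exponentially large code and turns the word for $w$ into the word for $f_n(w)$. Few spirals are active at any state, and list decoding finds them. The use of list decoding to recover a witness from a weakly correlated guess follows Kumar and Sivakumar \cite{KS}. The code vectors are those of DeVore \cite{DeVore}, in a cyclic arrangement familiar from constant-weight codes \cite{Moreno}.

Let $q$ be prime, let $1\le k<q-1$, and put $N=q(q-1)$. Choose a generator $g$ of $\Fq^\times$. By the Chinese remainder theorem, $j\mapsto(g^j,\ j\bmod q)$ identifies $\mathbb Z_N$ with $\Fq^\times\times\Fq$. For a polynomial $P$ of degree at most $k$, let $u_P\in\R^N$ be the indicator of its graph over $\Fq^\times$, divided by $\sqrt{q-1}$. Then
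\begin{equation}
|u_P|=1,\qquad
0\le\ip{u_P}{u_{P'}}\le\mu:=\frac{k}{q-1}\quad(P\ne P'),\qquad
Su_P=u_{P(g\,\cdot)-1}.
\label{eq:code}
\end{equation}

The following theorem of Guruswami and Sudan \cite{GS} is needed. Given $j$ distinct points of $\Fq^2$, whose first coordinates may repeat, all polynomials of degree at most $k$ that pass through more than $\sqrt{kj}$ of them can be listed in time polynomial in $j$, $k$, and $q$.

\begin{proposition}[Finding correlated code vectors]
\label{prop:list}
Given a rational vector $v\in\R^N$, one can compute, in time polynomial in $q$ and the bit length of $v$, a list containing every $P$ of degree at most $k$ with
\[
|\ip v{u_P}|>|v|\sqrt{\mu(1+\ln N)}.
\]
\end{proposition}

\begin{proof}
Order the absolute values of the entries as $v_1^*\ge\cdots\ge v_N^*$, and set $v_{N+1}^*=0$. Let $E_j$ contain the first $j$ positions. Apply the Guruswami--Sudan algorithm to every $E_j$ and combine the lists. If $P$ is absent, its graph $G$ satisfies $|G\cap E_j|\le\sqrt{kj}$ for all $j$. Summation by parts and Cauchy--Schwarz give
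\[
\sum_{i\in G}|v_i|
=\sum_j(v_j^*-v_{j+1}^*)|G\cap E_j|
\le\sqrt k\sum_j\frac{v_j^*}{\sqrt j}
\le|v|\sqrt{k(1+\ln N)}.
\]
Division by $\sqrt{q-1}$ proves the claim.
\end{proof}

A \emph{polynomial-size decoder} is a family of Boolean circuits of size polynomial in $r$ that read the history to finite precision and output a rational vector. The circuits may depend arbitrarily on the system, prior, and noise level. This class includes finite-precision recurrent networks of polynomial size and running time, with any weights.

\begin{theorem}[Failure of all efficient trained decoders]
\label{thm:explicit}
Suppose that Assumption~\ref{ass:owf} holds, and fix $\lambda>2\lambda_*$. Along an infinite sequence of dimensions $r$, there are $C^1$ systems of the form in Eq.~\ref{eq:system} and random states $X$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The history satisfies exchange with parameter $\lambda$.
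\item The dynamics can be evaluated on $\mathcal M$ to $b$ bits by circuits of size polynomial in $r$ and $b$. The prior can be sampled efficiently and satisfies $\E X=0$ and $|X|=1$.
\item For any noise levels $\sigma\ge0$, every polynomial-size decoder satisfies
\[
\E|\widehat X-X|^2\ge1-o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.}
Choose a rational $\delta\in(0,1/2)$ with $(1-2\delta)\lambda>2\lambda_*$. Put $k=\max(n,n')+1$, let $q$ be the least prime exceeding $k^{1/\delta}$, and set
\[
r=q(q-1)+2,\qquad t=q^{-1/2+\delta},\qquad \eta=\frac{16\mu}{t^2}.
\]
Then $r$ is polynomial in $n$ and $\eta\le32q^{-\delta}$. For large $n$, one has $\eta\le1$ and $2\sqrt{\mu(1+\ln N)}<t$. The spiral $\xi$ for this $t$ satisfies
\begin{equation}
ay_*=\frac{2\lambda_*+o(1)}{(1-2\delta)\ln r}.
\label{eq:pitch}
\end{equation}

For a bit string $w$, $c\in\Fq^\times$, and $e\in\Fq$, define
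\[
P_{w,c,e}(Z)=e+cZ+\sum_iw_i(cZ)^{i+1}.
\]
Let $\mathcal P$ be the set of these polynomials with $w\in\{0,1\}^n$. For $P=P_{w,c,e}$, write $\widetilde P=P_{f_n(w),c,e}$. The parameters can be read from the coefficients, so $P\mapsto\widetilde P$ is well defined and injective. The shift in Eq.~\ref{eq:code} replaces $(c,e)$ by $(cg,e-1)$, and hence commutes with this map. With $s_P=\ip v{u_P}$, set
\begin{equation}
\Psi(v)=\frac1{\sqrt{1+8\eta}}
\Bigl(v+\sum_{P\in\mathcal P}\bigl(\xi_1(s_P)-s_P\bigr)u_P,\ \
\sum_{P\in\mathcal P}\xi_2(s_P)u_{\widetilde P}\Bigr).
\label{eq:explicit}
\end{equation}
This map is $C^1$, vanishes at zero, and commutes with $S$ in each component. Use it in Eq.~\ref{eq:system}. Let $X=\pm(0,u_P)$, with a uniform sign and an independent uniform $P\in\mathcal P$.

\emph{Proof of (i).}
Call $P$ active at $v$ if $|s_P|>t$. Inactive terms in Eq.~\ref{eq:explicit} vanish. If $K$ polynomials are active at $v\in B_2$, their Gram matrix has norm at most $1+K\mu$. Thus $Kt^2\le4(1+K\mu)$, and $K\le8/t^2$.

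Fix $v,v'\in B_2$. Let $U$ and $V$ have columns $u_P$ and $u_{\widetilde P}$, respectively, for the polynomials active at either point. There are at most $16/t^2$ of these. By Eq.~\ref{eq:code} and the injectivity of $P\mapsto\widetilde P$,
\[
\|U^{\T}U-I\|\le\eta,\qquad\|V^{\T}V-I\|\le\eta.
\]
Put $d=v-v'$, $s=U^{\T}d$, and $b_i=\xi_i(U^{\T}v)-\xi_i(U^{\T}v')$ for $i=1,2$. Then
\[
(1-a^2y_*^2)|s|^2\le|b_1|^2+|b_2|^2\le|s|^2\le(1+\eta)|d|^2.
\]
Expanding Eq.~\ref{eq:explicit} gives
\begin{align*}
(1+8\eta)|\Psi(v)-\Psi(v')|^2
&=|d|^2+2\ip s{b_1-s}+|U(b_1-s)|^2+|Vb_2|^2\\
&=|d|^2-|s|^2+|b_1|^2+|b_2|^2+\mathcal R,
\end{align*}
where
\[
|\mathcal R|\le\eta\bigl(|b_1-s|^2+|b_2|^2\bigr)\le4\eta|s|^2\le8\eta|d|^2.
\]
Consequently,
\[
\frac{1-a^2y_*^2-9\eta}{1+8\eta}\,|d|^2\le|\Psi(v)-\Psi(v')|^2\le|d|^2.
\]
Since $\eta=o(\ln^{-2}r)$, Eq.~\ref{eq:pitch} and the choice of $\delta$ show that the left coefficient is at least $\alpha$ for large $n$. Proposition~\ref{prop:realize} proves (i).

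\emph{Proof of (ii).}
Because $\Psi$ is Lipschitz, it suffices to evaluate it at rational points of $B_2$. Proposition~\ref{prop:list} gives a list containing every active polynomial. Remove repetitions and polynomials outside $\mathcal P$. For each remaining polynomial, read off $(w,c,e)$, evaluate $f_n(w)$, and add the corresponding term of Eq.~\ref{eq:explicit}, using Proposition~\ref{prop:spiral}. All these operations have polynomial cost. The statements about the prior follow from its definition.

\emph{Proof of (iii).}
At $v=\pm u_P$, only $P$ is active, because $\mu<t$. Since $\xi$ is odd and $\xi_1(1)=0$,
\begin{equation}
\Psi(\pm u_P)=\pm\frac{\xi_2(1)}{\sqrt{1+8\eta}}\,(0,u_{\widetilde P}).
\label{eq:cipher}
\end{equation}
Suppose that a polynomial-size decoder has mean-square error at most $1-\varepsilon$ for some fixed $\varepsilon>0$ and infinitely many $n$. By averaging, the noise vector, the sign, $c$, and $e$ can be fixed so that this bound still holds for uniform $w$.

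By Eq.~\ref{eq:cipher}, each entry of the history now takes one of at most two values. Which value occurs is efficiently computable from $f_n(w)$. With the rounded values built in, a polynomial-size circuit can therefore form the decoder's input from $f_n(w)$ and compute $\widehat X$.

If $|\ip{\widehat X}{X}|\le t|\widehat X|$, then $|\widehat X-X|^2\ge1-t^2$. Hence $|\ip{\widehat X}{X}|>t|\widehat X|$ with probability at least $\varepsilon-t^2$. On this event, Proposition~\ref{prop:list}, applied to the last $N$ coordinates of $\widehat X$, gives a list containing $P_{w,c,e}$. Evaluating $f_n$ on the listed candidates identifies $w$. This inverts $f_n$ with probability at least $\varepsilon-o(1)$ for infinitely many $n$, contrary to Assumption~\ref{ass:owf}.
\end{proof}

At $\sigma=1/r$, the array has mean-square error $1/r$ for these systems, and exact least squares on the history has error $O(1/r)$. Every efficient decoder of the same history leaves essentially all of the prior variance unexplained. This remains true if the temporal noise is removed.

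\section{Conclusion}
\label{sec:conclusion}

Replacing a spatial array by a temporal history requires both that the history contain the information and that a decoder can extract it. Under two-sided exchange on a ball, the worst-case cost of extraction by simulation is governed by $\lambda=\sqrt{1-\alpha}\,\ln r$. It is polynomial below $\lambda_*=\pi y_*$ and equals $\exp(r^{1-\lambda_*/\lambda+o(1)})$ above it. The same extremal curve determines the guarantee of the algorithm and the obstruction to all other algorithms.

This refines the distinction between information-limited and estimator-limited reconstruction drawn in \cite{RF}. Below the threshold, and in the noise range of Theorem~\ref{thm:upper}, a general-purpose decoder removes any estimator limitation up to a constant factor. Above twice the threshold, under Assumption~\ref{ass:owf}, there are systems for which no efficient architecture or training procedure removes it.

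The results have definite limits. They are asymptotic in the state dimension, and the polynomial bound has not been optimized for practical use. The hard systems are constructed and have nonlocal couplings, so they do not establish hardness for a particular fluid or plasma model. The prior in Theorem~\ref{thm:explicit} is not Gaussian. Whether polynomially many simulations suffice at $\lambda=\lambda_*$, and whether fully specified systems can be hard for $\lambda_*\le\lambda\le2\lambda_*$, are not settled here. For a fixed information fraction $\alpha<1$, the lower bounds show that a general guarantee of efficient decoding must use properties of the dynamics or the prior beyond stable embedding and Fisher information.

\end{document}
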